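# DitherRate: Order-Optimal Adaptivity and Robustness for DeFi Lending Pools with Unlinkable Accounts

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller that keeps a lending pool near its target utilization must react to its users, who can then move the interest rate. Earlier work bounds this effect for particular controllers. We determine it, up to constant factors, for the best controller.

In our model, price-taking users respond within a block. One strategic user controls a share $\delta$ of the pool through unlinkable accounts and weighs time as the designer does. Rates lie in $[0,R]$, the target is reachable, and the mean utilization error must be at most a small $\varepsilon\ge\delta$. With no guarantee on elasticity, every controller whose rate settles at a deterministic value can be manipulated by order $R\delta/\varepsilon$ in the long run. Over all controllers, the optimal worst-case expected manipulation is of order $R\delta+R(\delta/\varepsilon)^2$. A memoryless curve with a public random shift attains it. We also give the full dependence on demand elasticity and on the permitted rate noise.

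The first term comes from paying lenders pro rata, and the second from users whose accounts have different external rates. When both causes are removed, a learning controller makes truthful behavior exactly optimal in the long run, with error $O(\delta\log(1/\delta))$, in smooth stationary markets that never exhaust the pool.

## 1 Introduction

**Rate setting in lending pools.** A decentralized finance (DeFi) lending pool charges every borrower the same rate and passes the interest to its lenders. Its controller tries to hold utilization, the fraction of deposits on loan, near a target. The controller learns about the market only from the positions that users choose to take.

**Current approaches.** Static curves set the rate as a fixed function of utilization. Learning controllers estimate demand and supply and then solve for the rate. Bastankhah, Nadkarni, Wang and Viswanath [1] introduced the learning controller AgileRate, together with a measure of how far strategic users can move the rate. Their bound for learning controllers diverges as demand becomes inelastic. Their bound for static curves stays finite, but those curves miss the target persistently.

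**Adaptivity versus robustness.** These are upper bounds for two designs. They do not tell us whether the trade-off is unavoidable, or whether a third design beats both. The same paper asks whether a peer-to-peer layer could implement a truthful mechanism in the style of Vickrey, Clarke and Groves (VCG). We answer these questions for pools that cannot tell which accounts share an owner. Related work is discussed in Appendix B.

### 1.1 Our Contributions

The informal statements below assume a reachable target, small $\varepsilon\ge\delta$, and no guaranteed elasticity.

**Dithered rate controller:** (Section 3) A linear curve with a public random shift keeps the error within $\varepsilon$ in every truthful block. Its expected manipulation is $O(R\delta+R\delta^2/\varepsilon^2)$, compared with order $R\delta/\varepsilon$ for a static curve.

**Matching bound for all controllers:** (Section 4.1) Our main result is that no controller does better by more than a constant factor against users with several accounts. This holds whatever the controller remembers and however it randomizes. The bound remains tight for every limit on rate noise and every small guaranteed elasticity. Learning therefore does not improve the worst case, while noise does.

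**Personalized rates:** (Section 4.2) Every nearly efficient mechanism with voluntary participation and no subsidies leaves such a user a gain of order $R\delta^2/\varepsilon^2$ per unit of capital. This rules out a truthful VCG-like layer when accounts are unlinkable.

**Removing the trade-off:** (Section 4.3) Suppose each user has one side and one external rate, as in [1]. In smooth stationary markets that never exhaust the pool, a learning controller has error $O(\delta\log\frac1\delta)$ and long-run gain $O(R\delta\log\frac1\delta)$. The gain is zero if the lenders' rate is pegged to the borrowers' rate.

## 2 Problem formulation

### 2.1 Market participants and pool mechanics

Fix a target $U^*\in(0,1)$ and a rate cap $R$. The symbols $\lesssim,\gtrsim,\asymp$ and $O(\cdot)$ hide constants that depend only on $U^*$. We do not model defaults.

**Borrowers and lenders.** A market has finitely many accounts. Account $i$ has a side, a capacity $c_i$, and a private external rate $v_i\in[-R,2R]$. Let $r$ be the borrow rate and $\rho$ the supply rate.

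- A *truthful* borrower takes $x_i=c_i$ if $r<v_i$, and nothing if $r>v_i$.
- A *truthful* lender supplies $y_i=c_i$ if $\rho>v_i$, and nothing if $\rho<v_i$.
- An indifferent account may take any position in $[0,c_i]$.

There may also be a continuum of truthful users. Their demand $D_{\rm c}(r)$ is continuous and nonincreasing, and their supply is continuous, bounded and nondecreasing.

**Pool.** With total borrowing $B$ and total supply $L$, utilization is $U=B/L$. A *pro-rata* pool pays $\rho=rU$, as in [1]. A *pegged* pool pays $\rho=rU^*$, and a reserve absorbs the difference. Put $\chi=1$ for pro-rata pools and $\chi=0$ for pegged pools.

**Controller.** In each block the controller posts a continuous nondecreasing curve $\varphi:[0,\infty)\to[0,R]$. A constant curve is a posted rate. The choice may depend on all capacities, every account's past positions, and random coins. The controller sees neither external rates nor ownership.

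An *outcome* of the block consists of positions and rates with $r=\varphi(U)$, in which truthful users act as above. An outcome exists by the intermediate value theorem, with indifferent accounts filling the jumps. Under fully truthful play, a fixed rule selects one. Formally $U$ may exceed 1, but this never happens in a run covered by our upper bounds or used in our lower bounds.

**Markets.** The class $\mathcal M_a$ consists of the markets that satisfy four conditions.

1. The supply at $\rho=0$ is at least 1. This fixes the unit of capital.
2. For $0\le r<r'\le R$, we have $D_{\rm c}(r)-D_{\rm c}(r')\ge aL_{\max}(r'-r)$, where $L_{\max}$ is the total lending capacity. We call $a\ge0$ the *elasticity*.
3. The target is reachable: under truthful play, the constant rate $0$ gives $U\ge U^*$ and the constant rate $R$ gives $U\le U^*$.
4. No borrower has external rate $0$ or $R$, and no lender has external rate $0$ or $RU^*$.

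### 2.2 Users' incentives

The symbol $\mathbb E$ averages over coins and over blocks. Blocks may carry any probability weights, such as discounting or a finite horizon. We also allow the long-run average, taken as a fixed Banach limit of Cesàro means. The *frequency* of an event is $\mathbb E$ of its indicator. The same average is used for users and for the designer.

An *adversary* owns a set $A$ of accounts of total capacity at most $\delta$. It knows the market and sees the history and the current curve. It chooses its positions, and it selects the outcome if there are several. Its utility, net of outside options, is

$$\mathbb E\Big[\sum_{\text{borrowers }i\in A}x_i(v_i-r)+\sum_{\text{lenders }i\in A}y_i(\rho-v_i)\Big].$$

All other users are truthful.

### 2.3 Protocol objectives

**Adaptivity.** A controller has *error* at most $\varepsilon$ if $\mathbb E|U-U^*|\le\varepsilon$ under truthful play in every market of the class.

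**Rate noise.** It has *jitter* at most $\sigma$ if, under truthful play in every such market, some interval of length $\sigma$ contains $r$ with frequency at least $1-\delta$. Taking $\sigma=R$ imposes no restriction.

**Adversarial robustness.** The *impact* of a strategy is $\mathbb E[|r-r^\circ|+|\rho-\rho^\circ|]$, where $\circ$ marks the truthful run with the same coins. For a given market and adversary, take the infimum of the impact over $\xi$-optimal strategies and let $\xi\to0$. The *adversarial impact* $AI$ is the supremum of this quantity over markets and adversaries. It adapts the metric of [1] so that both of the pool's rates count.

The *gain* $\Gamma$ is the supremum of the adversary's improvement over truthful play, divided by $\delta$. In any block, its utility is at most $\sum c_i(v_i-r)_++\sum c_i(\rho-v_i)_+$, with equality under truthful play. This expression is $\delta$-Lipschitz in each rate, so

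$$\Gamma\le AI. \tag{1}$$

Throughout, $0<\delta\le\varepsilon\le\varepsilon_0$ and $aR\le\varepsilon_0$, where $\varepsilon_0>0$ is a small constant depending only on $U^*$. Define

$$\kappa=\frac1{a+\varepsilon/R},\qquad \Lambda=\kappa\delta,\qquad W=\kappa\varepsilon .$$

### 2.4 Baseline

The baseline is a static line that climbs from $0$ to $R$ across a utilization band of width $\varepsilon$. Under this line, capital $\delta$ can move the rate by order $\Lambda$, and capital $\varepsilon$ by order $W$. The two bounds in [1, Section 4] correspond to the two extremes of $\Lambda$. These are $\delta/a$ for learning controllers, and $\delta$ times the slope for static curves.

## 3 Protocol design

**Dithering the curve.** DitherRate has a parameter $\eta\in[0,\varepsilon]$. It draws $\theta$ uniformly from $[-\eta/2,\eta/2]$ and posts

$$\varphi_\theta(U)=R\cdot\operatorname{clip}_{[0,1]}\Big(\frac12+\frac{U-U^*+\theta}{\varepsilon}\Big).$$

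The shift is public and may be redrawn on any fixed schedule. Setting $\eta=0$ gives the baseline.

**Theorem 1.** *On $\mathcal M_a$, in either kind of pool, DitherRate has the following properties.*

1. *In every block, $|U-U^*|\le\varepsilon$ under truthful play, and $|U-U^*|\le3\varepsilon$ under any adversary.*
2. *In each market, the truthful rate stays in an interval of length $\kappa\eta$.*
3. *Maximizing utility block by block is optimal for the adversary. For every such strategy, the expected impact in each block is*
$$O\big(\chi R\delta+\Lambda\min\{1,\delta/\eta\}\big).$$

An account is worth distorting only when its external rate lies within $O(\Lambda)$ of the pool's rate. Under a static curve, an account can stay in that position forever. The shift makes the position rare, and it does so even though the adversary sees the shift.

The proof treats each block separately. Parts 1 and 3 therefore also hold when the market changes arbitrarily within $\mathcal M_a$, independently of the shifts. There is no learning delay.

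## 4 Adversarial analysis

### 4.1 Arbitrary interest rate controllers

**Theorem 2.** *Every controller with error at most $\varepsilon$ and jitter at most $\sigma$ on $\mathcal M_a$ satisfies*

$$AI\ \ge\ \Gamma\ \gtrsim\ \chi R\delta+\frac{\Lambda^2}{\Lambda+\min\{\sigma,W\}}. \tag{2}$$

*Adversaries with at most two accounts suffice. DitherRate with $\eta=\min\{\sigma,W\}/\kappa$ meets both constraints and attains (2) up to a constant factor.*

The controller cannot tell whether a marginal borrower also holds a second loan that benefits from a lower rate. To keep both kinds of owner nearly truthful, it must give each account little influence. Accuracy, however, requires that $O(\varepsilon/\delta)$ accounts together move the rate by order $W$.

The theorem has three consequences.

**Convergent controllers do not beat static curves.** Under the long-run average, a controller whose rate converges to a deterministic limit has jitter at most $\sigma$ for every $\sigma>0$. Its impact is therefore $\gtrsim\Lambda$, which the baseline already achieves.

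**Noise buys robustness.** For $\Lambda\le\sigma\le W$, the second term of (2) has order $\Lambda^2/\sigma$. Noise beyond $W$ gives no further improvement in order.

**Pro-rata payment sets a floor.** For a pro-rata pool with $a=0$ and unrestricted noise,

$$\inf AI\ \asymp\ R\delta+R(\delta/\varepsilon)^2 .$$

Dithering reaches the floor $R\delta$ at $\varepsilon=\sqrt\delta$. At that accuracy, convergent controllers have impact $\gtrsim R\sqrt\delta$.

### 4.2 Personalized rates

A *direct mechanism* collects external rates from borrower accounts of known capacity. It assigns each account a loan and a payment, possibly at random. The gain $\Gamma$ is defined as before, with misreports as the deviations.

**Theorem 3.** *Suppose a direct mechanism has nonnegative payments and gives truthful accounts nonnegative expected utility. Suppose also that, whenever the target is reachable, its loans are within expected $\ell_1$ distance $\varepsilon$ of an efficient allocation of $U^*$ units. Then $\Gamma\gtrsim R(\delta/\varepsilon)^2$.*

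With one unit of inelastic supply, DitherRate is such a mechanism. Its pegged version with $\eta=\varepsilon$ matches the bound. Personalized rates thus improve on a single rate by at most a constant factor.

### 4.3 Mitigating the effects of manipulation

Call an adversary *single-rate* if all its accounts have the same side and the same external rate.

Let $p_j=jR/N$ for $0\le j\le N$. A market in $\mathcal M_0$ is *$(N,\Delta)$-smooth* if:

- truthful demand and truthful supply each vary by at most $\Delta$ over any closed rate interval of length $R/N$, ties included;
- total borrowing capacity is at most $1-\delta$, so the pool is never exhausted;
- no borrower has external rate $p_j$, and no lender has external rate $p_jU^*$.

The *record controller* of Appendix A posts grid rates at random, using the largest positions that each account has revealed. It takes no bids, and users may enter and leave freely.

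**Theorem 4.** *Use the long-run average, and restrict to $(N,\Delta)$-smooth markets and single-rate adversaries.*

*(a) In a pegged pool, the record controller has error at most $\Delta+\delta(1+\ln(2N+2))$. Truthful play is optimal for borrowers and for lenders, so $\Gamma=AI=0$.*

*(b) In a pro-rata pool with $N=\lceil1/\delta\rceil$, it has error $O(\Delta+\delta\ln\frac1\delta)$ and gain $\Gamma=O(R\Delta+R\delta\ln\frac1\delta)$.*

No elasticity is needed. A user who withholds can make a favorable rate more likely, but never by enough to offset the smaller position held at that rate.

Smoothness alone does not explain the improvement. The bound $\Gamma\gtrsim R(\delta/\varepsilon)^2$ for two-account users persists on smooth markets with $\Delta=O(\delta)$, as we show at the end of Appendix C.3. The floor $R\delta$ needs only one account, so on those markets the gain in part (b) is optimal up to the logarithm.

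## 5 Evaluation

We illustrate the constants on a market that can be solved exactly. Supply is fixed at 1 and truthful demand at $U^*$. One strategic borrower has capacity $\delta\le\varepsilon/4$ and external rate $v\in(0,R)$.

Let $t$ be the position at which the posted line reaches $v$. The truthful position is $\operatorname{clip}_{[0,\delta]}(t)$, and the optimal one is $\operatorname{clip}_{[0,\delta]}(t/2)$. Their difference has maximum $\delta/2$, and its integral over $t$ is $\delta^2/2$.

A static line that uses the whole band $U^*\pm\varepsilon$ therefore has a worst-case borrow-rate deviation of $R\delta/(4\varepsilon)$. For DitherRate with $\eta=\varepsilon$, the worst-case expected deviation is $R\delta^2/(2\varepsilon^2)$. With $R=20\%$ and $\varepsilon=0.1$, the values in basis points are:

| $\delta$ | Static line | DitherRate |
|---|---|---|
| 1% | 50 | 10 |
| 0.1% | 5 | 0.1 |

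In this fully inelastic market, the dithered rate ranges over all of $[0,R]$. A smaller $\eta$ gives a steadier rate and less protection.

## 6 Conclusion

**Adaptivity and robustness.** When accounts are unlinkable, (2) is the optimal trade-off up to constants, and a memoryless curve attains it. Learning becomes valuable when each user is known to have a single external rate.

**Limitations and future work.** The constants are not optimized. The upper bounds assume that truthful users respond within a block and that the controller's coins are unbiased. The lower bounds use general demand curves and a common time average. They do not exclude better results for exactly linear demand or for users less patient than the designer. Theorem 4 concerns stationary markets, and its part (b) bounds the gain but not the impact.

## A Details of the record controller

Put $\bar U=U^*+s$. In a pegged pool, $s=0$. In a pro-rata pool, $s=C(\Delta+\delta\ln\frac1\delta)$ for a large constant $C$. Each side's continuum counts as one account.

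The controller first posts $p_0,\dots,p_N$ in order. We call this the *sweep*. In every later block it does the following.

1. A borrower's *record* at $j$ is the largest position it has held in a block with $r\ge p_j$. Let $D_j$ be the sum of these records.
2. A lender's record at $j$ is the largest position it has held in a block with $\rho\le p_j\bar U$. Let $S_j$ be $U^*$ times the sum of these records. If $p_jU^*$ exceeds every supply rate seen so far, set $S_j=\infty$ instead.
3. Put $\alpha_j=e^{-D_j/\delta}$, $\beta_j=e^{-S_j/\delta}$, $G_j=\sum_{i\le j}\alpha_i$ and $H_j=\sum_{i>j}\beta_i$.
4. Post the rate $p_J$, where
$$\Pr[J\le j]=F_j:=\frac{G_j}{G_j+H_j}.$$

The sequence $F_j$ is nondecreasing, with $F_{-1}=0$ and $F_N=1$. Also, $D_j$ is nonincreasing in $j$ and $S_j$ is nondecreasing.

## B Related work

**Manipulation of lending rates.** Adaptive controllers and their robustness are studied in [1, 2]. Chitra et al. [3] attack proportional and proportional-integral controllers. Yaish et al. [4] study withholding under static curves. Khan and Cool [5] characterize the curves under which a larger deposit never earns less. These works concern specific families of controllers, whereas Theorem 2 covers all of them.

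**Collusion resistance.** Exact resistance to side payments essentially forces prices to be fixed in advance [6, 7]. Goldberg and Hartline [7] relax this using randomly shifted rounding, a precursor of our shift. Shi et al. [8] bound a bidder's influence on miner revenue by the square root of the incentive slack. Lemma 6 below is their type of argument, with a second account in the role of the miner. Our additions are its localization by jitter, the pro-rata floor, and a matching bound on rate impact in a two-sided pool. Second-order losses from small misreports by marginal traders go back to [9]. Imitation by patient buyers appears in [10].

**Truthful two-sided markets.** Exponential weights give approximate truthfulness [11], including in call auctions [12]. Nissim et al. [13] obtain exact truthfulness by sometimes restricting agents' later choices. The double auctions of [14, 15] are truthful, but they use binding bids and more than one price. Theorem 4(a) uses one posted rate and no commitments, for a narrower class of preferences.

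## C Proofs

Rescale rates so that $R=1$. Then $\kappa=1/(a+\varepsilon)\ge1$ and $\delta\le\Lambda$.

### C.1 A comparison lemma

**Lemma 5.** *Take two outcomes of one market, possibly under different curves, in which all accounts outside $A$ are truthful. Suppose that $U<U'$, $U\le1$ and $r\le r'$. Suppose also that no account is indifferent in both outcomes, which is automatic if $r<r'$. Then*

$$\frac{U'-U}{2}+a(r'-r)\le\sum_{\text{borrowers in }A}(x_i'-x_i)_++\sum_{\text{lenders in }A}(y_i-y_i')_+ .$$

*Proof.* We have $\rho\le\rho'$. In the second outcome, truthful lenders therefore supply weakly more, and truthful demand is lower by at least $a(r'-r)$. Now use the identity

$$(U'-U)L'=(B'-B)+U(L-L')$$

together with $L'\ge1-\delta\ge1/2$. ∎

### C.2 Proof of Theorem 1

**Accuracy.** If $0<r^\circ<1$, then $|U^\circ-U^*+\theta|<\varepsilon/2$, so $|U^\circ-U^*|\le\varepsilon$. If $r^\circ=1$, the curve gives $U^\circ\ge U^*$ and reachability gives $U^\circ\le U^*$. The case $r^\circ=0$ is symmetric.

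The curve is flat only at rates 0 and 1. By condition 4, Lemma 5 therefore applies to two outcomes under the same curve whenever the smaller utilization is at most 1. Comparing with the truthful outcome gives $|U-U^\circ|\le2\delta$. This proves part 1 and shows that $U\le1$ always.

**Jitter.** Take truthful outcomes for shifts $\theta,\theta'$ with $r<r'$. We claim that $U-U'\ge a(r'-r)$.

- If $\rho<\rho'$, then $L'\ge L$ and $B'\le B-aL_{\max}(r'-r)$, which gives the claim.
- Otherwise the pool is pro-rata and $U'\le Ur/r'\le U-U(r'-r)$. The claim follows because $U\ge a$.

Since $r<1$ and $r'>0$, the curves give $U-U'\le\eta-\varepsilon(r'-r)$. Hence $r'-r\le\kappa\eta$, which proves part 2.

**Best responses.** Fix $\theta$, and change the adversary's positions by a total amount $h$. Lemma 5 and the inequality $|r'-r|\le|U'-U|/\varepsilon$ give

$$|U'-U|\le2h,\qquad |r'-r|\le2\kappa h,\qquad|\rho'-\rho|\le4\kappa h. \tag{3}$$

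So block utility is a continuous function of the positions and has a maximizer. The controller ignores history, so maximizing in each block is optimal. By (3), the impact is always at most $6\Lambda$. It remains to prove the other bound, for $\eta>0$.

Changing one position by $h$ alters the value of the adversary's whole portfolio, through the rates, by at most $4\Lambda h$. Every maximizer therefore satisfies

$$\begin{aligned}x_i>0&\Rightarrow v_i\ge r-4\Lambda,& x_i<c_i&\Rightarrow v_i\le r+4\Lambda,\\ y_i>0&\Rightarrow v_i\le\rho+4\Lambda,& y_i<c_i&\Rightarrow v_i\ge\rho-4\Lambda.\end{aligned} \tag{4}$$

**The probability of crossing a rate.** Fix $p\in(0,1)$ and a truthful outcome under the constant rate $p$. Call this the reference outcome, and write $u$ and $\rho_p$ for its utilization and supply rate. Neither depends on $\theta$. The posted curve reaches $p$ at utilization

$$z=U^*+\varepsilon(p-\tfrac12)-\theta.$$

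Suppose that $r^\circ<p<r$. Then $U^\circ<z<U$. Lemma 5 with $A=\emptyset$ rules out $U^\circ<u$, so $u<z<U$. Apply Lemma 5 to the reference and strategic outcomes. By (4), a borrower contributes to the right side only if $p-4\Lambda\le v_i\le p$. A lender contributes only if $\rho_p-4\Lambda\le v_i\le\rho_p$.

If $r<p<r^\circ$, the same reasoning gives $U<z<u$. The contributing ranges are then $[p,p+4\Lambda]$ and $[\rho_p,\rho_p+4\Lambda]$.

In both cases, $|z-u|$ is at most twice the contributing capacity, and hence at most $2\delta$. Put $g(p)=p\,(U^*+\chi\varepsilon(p-\frac12))$. Then $|\rho_p-g(p)|\le\chi(2\delta+\eta/2)$. So the contributing capacity is at most

$$d(p)=\sum_{\text{borrowers in }A}c_i\mathbf 1\{|v_i-p|\le4\Lambda\}+\sum_{\text{lenders in }A}c_i\mathbf 1\{|v_i-g(p)|\le6\Lambda+\chi\eta/2\}.$$

This quantity does not depend on $\theta$, and $z$ is uniform on an interval of length $\eta$. Thus $p$ lies strictly between $r$ and $r^\circ$ with probability at most $4d(p)/\eta$.

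Since $g'\ge U^*/2$, we have $\int_0^1d(p)\,dp\le2\delta(12\Lambda+\chi\eta)/U^*$. Integrating the crossing probability over $p$ gives

$$\mathbb E|r-r^\circ|\le\frac{8\delta}{U^*}\Big(\frac{12\Lambda}{\eta}+\chi\Big).$$

Finally, $|\rho-\rho^\circ|\le|r-r^\circ|+2\chi\delta$. ∎

### C.3 Proof of Theorem 2

The upper bound follows from Theorem 1, because $\delta/\eta=\Lambda/\min\{\sigma,W\}$. By (1), it remains to bound $\Gamma$ from below.

**The influence of one account.** Take two borrower accounts $i$ and $P$, each of capacity $\delta/2$. Vary the external rate $v$ of account $i$ and fix everything else. Under truthful play and per unit of capacity, let $q(v)\in[0,1]$ and $\pi(v)$ be the mean loan and mean payment of $i$. Let $b(v)$ be the mean utility of $P$, also per unit of capacity.

**Lemma 6** (after [8]). *For $v<v'$,*

$$|b(v')-b(v)|\le(v'-v)\big(q(v')-q(v)\big)+4\Gamma. \tag{5}$$

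*Consequently, $b$ varies by at most $4\sqrt{\Gamma\ell}+4\Gamma$ on any interval of length $\ell$.*

*Proof.* An owner of $i$ with rate $v$ can reproduce the truthful run for $v'$, block by block. The controller then sees the same history. Per unit of capacity, account $i$ gains

$$e=v\big(q(v')-q(v)\big)-\big(\pi(v')-\pi(v)\big).$$

Let $e'$ be its gain from the reverse imitation. Then $e+e'=-(v'-v)(q(v')-q(v))$.

The adversary $\{i\}$ gives $e,e'\le2\Gamma$. The adversary $\{i,P\}$ gives

$$e+b(v')-b(v)\le2\Gamma,\qquad e'+b(v)-b(v')\le2\Gamma.$$

Adding $e'\le2\Gamma$ to the first inequality and $e\le2\Gamma$ to the second proves (5).

Now split $[v,v']$ into $k$ equal steps and sum (5). The terms in $q$ telescope, which gives the bound $\ell/k+4\Gamma k$. Take $k=\lceil\sqrt{\ell/(4\Gamma)}\rceil$, or let $k\to\infty$ if $\Gamma=0$. ∎

**Some account must have influence.** Consider the following market.

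- Supply is one unit, with external rate $-1$.
- Account $P$ has capacity $\delta/2$ and external rate 2.
- There are $n=\lceil40\varepsilon/\delta\rceil$ *mobile* borrowers of capacity $\delta/2$. Their total capacity is $Q\in[20\varepsilon,21\varepsilon]$.
- The continuum has demand $D_{\rm c}(r)=U^*-Q/2-\delta/2+a(\frac12-r)$.

If the mobile accounts borrow $X$ in total, then

$$U-U^*=X-Q/2+a(\tfrac12-r).$$

Put $w=2\varepsilon/(8\varepsilon+a)$ and $v_\pm=\frac12\pm w$. Then $W/4\le w\le\min\{2W,1/4\}$ and $aw\le2\varepsilon$. For any mobile rates in $[v_-,v_+]$, the market belongs to $\mathcal M_a$.

Suppose all mobile rates equal $v_-$. Then $X=Q$ for $r<v_-$, and $X=0$ for $r>v_-$. For $r\ne v_-$ this gives

$$|U-U^*|\ge8\varepsilon+a|r-v_-|\ge(8\varepsilon+a)|r-v_-|.$$

The error bound now yields $\mathbb E|r-v_-|\le w/2$. Likewise, $\mathbb E|r-v_+|\le w/2$ when all mobile rates equal $v_+$. The two mean rates thus differ by at least $w$.

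Move the accounts from $v_-$ to $v_+$ one at a time. Some move changes $\mathbb Er$ by at least $w/n\ge\Lambda/164$. Let $i$ be the account that moves, and freeze the others. Write $m(v)=\mathbb Er$ when $i$ has rate $v$, and let $V=\sup m-\inf m$ over $[v_-,v_+]$. Since $b=2-m$, Lemma 6 gives

$$\Lambda/164\le V\le8\sqrt{\Gamma W}+4\Gamma. \tag{6}$$

**Using the jitter bound.** For each $v$, the mean $m(v)$ is within $\delta$ of the interval in the definition of jitter. So $|r-m(v)|\le\sigma+\delta$ with frequency at least $1-\delta$. Put

$$I=[\,\inf m-\sigma-2\delta,\ \sup m+\sigma+2\delta\,].$$

At or below the left endpoint of $I$, we have $q(v)\le\delta$. At or above the right endpoint, we have $q(v)\ge1-\delta$. By (5), $m$ varies by at most $\delta+4\Gamma$ on each of these two parts of $[v_-,v_+]$. Applying Lemma 6 to the part inside $I$ gives

$$V\le2\delta+12\Gamma+4\sqrt{\Gamma(V+2\sigma+4\delta)}.$$

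Since $4\sqrt{\Gamma(V+4\delta)}\le(V+4\delta)/2+8\Gamma$, it follows that

$$V\le8\delta+40\Gamma+12\sqrt{\Gamma\sigma}. \tag{7}$$

We have $\delta\le2\varepsilon_0\Lambda$, so $8\delta\le V/2$ for small $\varepsilon_0$. Then (6) and (7) give $\Lambda\lesssim\Gamma+\sqrt{\Gamma\min\{\sigma,W\}}$. This proves the second term of (2).

**The pro-rata floor.** Put $K=U^*/2$, $\gamma=(1-U^*)/3$ and $r_1=K/(U^*+2\gamma)$. Let demand be $K/r$ on $[r_1,1]$, extended continuously to $[0,r_1]$ with slope $-2\varepsilon_0$. Total interest $rD_{\rm c}(r)$ is then at most $K$, with equality for $r\ge r_1$.

Supply consists of one inelastic unit and one lender of capacity $\delta$. If that lender deposits $y$, then $\rho=rD_{\rm c}(r)/(1+y)$. Consider two external rates for it:

$$v=\frac K{1+\delta},\qquad v'=\frac K{1+\delta/2}.$$

Both markets belong to $\mathcal M_a$, and $v'-v\ge K\delta/4$.

With rate $v$, the truthful utility is zero. Indeed, $\rho>v$ would force $y=\delta$, and hence $\rho\le v$.

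Now consider the truthful run with rate $v'$. When $r<r_1$, we have $U\ge U^*+\gamma$, so this event has frequency at most $\varepsilon/\gamma\le1/2$. When $r\ge r_1$, the only outcome has $y=\delta/2$ and $\rho=v'$. In every block, $y>0$ implies $\rho\ge v'$.

By imitating this run, the lender with rate $v$ earns at least $\frac12\cdot\frac\delta2(v'-v)$. Hence $\Gamma\ge U^*\delta/32$. Combining this with the previous bound proves (2). ∎

**Smooth markets.** Let $a=0$ and $N=\lceil1/\delta\rceil$. Space the mobile rates $\delta$ apart, in clusters of width at most $41\varepsilon$ around $1/4$ and $3/4$. The accuracy argument applies to the distance from $r$ to the cluster, so the two mean rates differ by at least $1/4-82\varepsilon$. A small shift keeps the finitely many rates used off the grid. All the markets involved are then $(N,2\delta)$-smooth, and Lemma 6 still gives $\Gamma\gtrsim(\delta/\varepsilon)^2$. After a small perturbation of $K$, the two markets used for the floor are $(N,O(\delta))$-smooth.

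### C.4 Proof of Theorem 3

The proof of Lemma 6 uses only imitation, so it applies to direct mechanisms.

Take two groups of $n=\lceil32\varepsilon/\delta\rceil$ accounts, each account of capacity $\delta/2$. Add inelastic borrowers of total capacity $U^*-n\delta/2$. In profile I, the groups have rates $1/4$ and $1/8$. In profile II, they have rates $3/4$ and $7/8$. The efficient allocation serves the first group fully in I and not at all in II.

By averaging, some account $P$ in the first group has expected loan fractions that satisfy

$$(1-q^{\rm I})+q^{\rm II}\le\frac{4\varepsilon}{n\delta}\le\frac18.$$

Payments are nonnegative, so its utility per unit in profile II is at most $3/32$.

Now raise the rate of $P$ to $3/4$ in profile I. Reporting $1/4$ earns it at least $q^{\rm I}/2\ge7/16$ per unit, by voluntary participation. Its truthful utility is therefore at least $7/16-2\Gamma$.

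Move the other $2n-1$ accounts to their rates in profile II, one at a time. Lemma 6 gives

$$\tfrac{11}{32}-2\Gamma\le2n\big(4\sqrt\Gamma+4\Gamma\big).$$

Hence $\Gamma\gtrsim n^{-2}$. ∎

### C.5 Proof of Theorem 4

Write $\mu_j=F_j-F_{j-1}$. Let the adversary have total capacity $c\le\delta$ and external rate $v$.

**Lemma 7.** *Fix all other accounts' records and the set of indices with $S_j=\infty$. Let $x(j)$ be a borrowing adversary's total record. Let $\hat\mu$ be the law obtained by replacing this record with $c\,\mathbf 1\{p_j<v\}$. Then*

$$x(j)\mu_j\le c\,\hat\mu_j\qquad\text{whenever }p_j<v.$$

*The same holds for a lending adversary, with the condition $p_j\bar U>v$ in place of $p_j<v$.*

*Proof.* Direct calculation gives

$$\mu_j=\frac{\alpha_jH_{j-1}+G_{j-1}\beta_j}{(G_j+H_j)(G_{j-1}+H_{j-1})}.$$

This involves $\alpha_i$ only for $i\le j$, and $\beta_i$ only for $i\ge j$.

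The record $x$ is nonincreasing. Passing from the replaced record to $x$ therefore multiplies each $\alpha_i$ with $i\le j$ by a factor in $[1,e^{(c-x(j))/\delta}]$. The numerator grows by at most the upper factor, and the denominator does not shrink. So $\mu_j\le e^{(c-x(j))/\delta}\hat\mu_j$. The claim follows because $xe^{-x/\delta}$ is increasing on $[0,\delta]$.

A lender's record is nondecreasing, and the same argument applies to the $\beta_i$ with $i\ge j$. ∎

**From positions to records.** In each block, a borrower's position is at most its earlier record at $J$ plus the increase of that record. The same holds for a lender whenever $\rho\le p_J\bar U$. Over all time, the adversary's records increase by at most $(N+1)\delta$ in total. These increases and the sweep contribute nothing to the long-run average.

We also use two tail bounds, which follow from the monotonicity of $D_j$ and $S_j$:

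$$F_j\le(N+1)e^{(S_{j+1}-D_j)/\delta},\qquad1-F_{j-1}\le(N+1)e^{(D_{j-1}-S_j)/\delta}. \tag{8}$$

**Part (a).** After the sweep, every truthful account's record at $j$ equals its truthful position at rate $p_j$, whatever the adversary does. Every $S_j$ is finite. So $\hat\mu$ is the law of $J$ under truthful play.

Apart from record increases, a borrowing adversary's expected utility in any block, given the past, is at most

$$\sum_j\mu_jx(j)(v-p_j)_+\le c\sum_j\hat\mu_j(v-p_j)_+ .$$

The right side is its truthful utility. The argument for a lender is the same.

For accuracy, consider truthful play and put $Z_j=D_j-S_j$. This sequence is nonincreasing, with $Z_0\ge0\ge Z_N$, and $|U-U^*|\le|Z_J|$. For $t\ge0$, apply (8) at the last index with $Z_j>\Delta+t$ and at the first index with $Z_j<-\Delta-t$. Smoothness gives

$$\Pr[\,|Z_J|>\Delta+t\,]\le\min\{1,(2N+2)e^{-t/\delta}\}.$$

Integrating over $t$ proves the error bound.

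**Part (b).** Assume $\bar U\le1$, since otherwise both bounds are trivial. Let $u_j,B_j,L_j$ and $\rho_j=p_ju_j$ describe the truthful outcome at rate $p_j$, and put $\rho^*=\max_j\rho_j$.

By Lemma 5, $u_j$ is nonincreasing, and any block at rate $p_j$ has $|U-u_j|\le2\delta$. Since $\rho_{j+1}\le\rho_j+1/N$, smoothness gives

$$u_j-u_{j+1}\le B_j-B_{j+1}+u_{j+1}(L_{j+1}-L_j)\le2\Delta.$$

*Step 1: other accounts' records can be shifted only slightly.* During the sweep, the supply rate starts at 0 and rises by at most $5\delta$ per step. At every later time, the largest supply rate seen is within $2\delta$ of $\rho^*$. Hence every $z\in[0,\rho^*+2\delta]$ has an observed supply rate in $[z-5\delta,z]$.

Call a table of records *regular* if:

- borrower records equal truthful positions;
- $S_j$ is finite for $p_jU^*\le\rho^*-2\delta$ and infinite for $p_jU^*>\rho^*+2\delta$;
- where $S_j$ is finite, each lender's record lies between its truthful positions at supply rates $p_jU^*-6\delta$ and $p_j\bar U+\delta$.

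The table of the truthful run is regular. So is the table of any run after the replacement in Lemma 7.

Put $k=\lceil N(s+8\delta)/U^*\rceil$. Any two regular tables satisfy $S_j\le S'_{j+k}$ for $j+k\le N$. Hence $H_j\ge H'_{j+k}$ and $G_j\le G'_{j+k}$, so $F_j\le F'_{j+k}$. By symmetry, the two random rates can be coupled to differ by at most $k/N=O(s)$.

*Step 2: utilization stays near the target.* In any run, let $j$ be the last index with $u_j>\bar U-2\delta$, if there is one. Reachability gives $j<N$. The sweep had utilization at least $\bar U-4\delta-2\Delta\ge U^*$ at $p_{j+1}$, so $S_{j+1}$ is finite.

Since $p_{j+1}\bar U+\delta\le\rho_j+4\delta$, smoothness gives $S_{j+1}\le U^*L_j+O(\Delta+\delta)$. Also $D_j\ge B_j-\delta$. Therefore $D_j-S_{j+1}\ge s-O(\Delta+\delta)$, and (8) gives $F_j\le\delta$ when $C$ is large. So in every block after the sweep, $U\le\bar U$ with conditional probability at least $1-\delta$.

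In the truthful run, let $j$ be the first index with $u_j<U^*-s$, if there is one. Then $j>0$, $S_j\ge U^*L_j$ and $D_{j-1}\le B_j+\Delta$. So (8) gives $1-F_{j-1}\le\delta$. The error is thus at most $s+2\delta$.

*Step 3: the gain.* By Step 2, a lender's position enters its record at $J$, except with probability $\delta$. By Lemma 7, its expected block utility, apart from record increases, is at most

$$c\sum_j\hat\mu_j(p_j\bar U-v)_++O(c\delta).$$

By Step 1, replacing $\hat\mu$ with the law of the truthful run changes this by $O(cs)$. By Step 2, replacing $p_j\bar U$ with $\rho_j$ changes it by a further $O(cs)$. What remains is the truthful utility.

For a borrower, Lemma 7 and Step 1 suffice. Hence $\Gamma=O(s)$. ∎
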